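\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Periodic Orbits and Chaos in the Three-Dimensional\\ Markus--Yamabe Problem using Orthogonal Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near an equilibrium, a Jacobian with stable eigenvalues guarantees convergence. Markus and Yamabe asked whether stable eigenvalues at every point guarantee global convergence. They do in the plane, and they fail to exclude periodic orbits from dimension four onward. In dimension three, trajectories are known to be able to escape to infinity, but the existence of a periodic orbit was left open. We give an explicit polynomial field on $\R^3$ that has stable eigenvalues everywhere and an attracting periodic orbit. We then show that every orientation-preserving, area-contracting embedding of a disc is a return map of a smooth field with stable eigenvalues, and that area contraction is necessary. In particular, these fields can be chaotic, even when they are polynomial and all forward trajectories are bounded. Our technique, \emph{Tilting-the-Axis}, adds a fast rotation orthogonal to a given field. The rotation leaves the original motion intact while taking control of the eigenvalues.
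\end{abstract}

\section{Introduction}
Suppose $F(x^*)=0$ and every eigenvalue of the Jacobian $J(x^*)$ has positive real part. Then trajectories of $\dot x=-F(x)$ that start near $x^*$ converge to it. It is tempting to hope that if the same test is passed at every point, no trajectory can circulate forever. To see why this might fail, picture a marble rolling in a bowl with a circular groove, and view it from a spinning platform. Whether the marble reaches the bottom or settles in the groove does not depend on the spin. The Jacobian of its velocity field does. A well chosen spin might hide the groove from the eigenvalue test.

This test is a standard tool for studying learning in games. Nagarajan and Kolter~\cite{nk} applied it at the equilibrium of a Generative Adversarial Network (GAN). Gemp and Mahadevan~\cite{gm} applied it throughout parameter space and compared it with monotonicity. Their central observation was that motion orthogonal to a field can decide its stability. Their method, \emph{Crossing-the-Curl}, finds such a motion by taking a cross product with the axis of rotation, which turns circling into inward travel.

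Here we use a similar cross product in the opposite direction, turning inward travel into circling. This settles a question about differential equations that~\cite{gm} does not consider: can a smooth field on $\R^3$ pass the eigenvalue test everywhere and have a periodic orbit? Our results are as follows, with all proofs collected in the appendix.
\begin{itemize}[leftmargin=*]
\item An explicit polynomial example with an attracting periodic orbit (Theorem~\ref{thm:example}).
\item An exact description of the disc maps that occur as return maps of smooth fields passing the test (Theorem~\ref{thm:main} and Corollary~\ref{cor:iff}).
\item Polynomial examples with bounded forward trajectories and chaotic dynamics (Theorem~\ref{thm:poly} and Corollary~\ref{cor:examples}).
\end{itemize}

\section{The Markus--Yamabe Problem}
We use the sign convention of~\cite{gm}. The dynamics are $\dot x=-F(x)$, and a matrix is \emph{Hurwitz} if all its eigenvalues have positive real part. A field $F:\R^n\to\R^n$ is Hurwitz if $J(x)$ is Hurwitz for every $x$. Smooth means $C^\infty$. Markus and Yamabe~\cite{my} conjectured in 1960 that a zero of a Hurwitz field attracts every trajectory.

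Fe{\ss}ler~\cite{fessler}, Glutsyuk~\cite{glutsyuk} and Guti\'errez~\cite{gutierrez} independently proved the conjecture for $n=2$. For $n\ge4$, Bernat and Llibre~\cite{bl}, building on Barabanov~\cite{barabanov}, constructed Hurwitz fields with periodic orbits. Their fields are linear apart from one scalar nonlinearity. That route is closed for $n=3$, where the corresponding stability conjecture of Kalman is true~\cite{barabanov}.

Cima, van den Essen, Gasull, Hubbers and Ma\~nosas~\cite{ceghm} disproved the conjecture for $n=3$ with a polynomial field that has an unbounded trajectory.\footnote{We also recall a 1996 preprint of Glutsyuk announcing a counterexample in $\R^3$. We have not been able to consult it and make no claim about its dynamics.} Whether a smooth Hurwitz field on $\R^3$ can have a periodic orbit is posed in Gasull's list of open problems~\cite{gasull}. We know of no earlier solution, and of no earlier description of the possible return maps. Table~\ref{tab:history} shows where our results fit.

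\begin{table}[htbp]
\centering
\caption{Behavior of Hurwitz fields with a zero, by dimension.}
\label{tab:history}
\begin{tabular}{c|c|c|c}
 & $n=2$ & $n=3$ & $n\ge4$\\ \hline
Escape to infinity & No~\cite{fessler,glutsyuk,gutierrez} & Possible~\cite{ceghm} & Possible~\cite{ceghm}\\
Periodic orbit & No~\cite{fessler,glutsyuk,gutierrez} & \textbf{Possible} (Theorem~\ref{thm:example}) & Possible~\cite{barabanov,bl}
\end{tabular}
\end{table}

\section{Stability and Recurrence}
We review two tools: tests for the Hurwitz property, and return maps.

\subsection{Hurwitz Jacobians \& Monotonicity}
For a real $3\times3$ matrix, write $\det(\lambda I+J)=\lambda^3+p_1\lambda^2+p_2\lambda+p_3$. The Routh--Hurwitz criterion states that
\begin{equation}\label{eq:rh}
J\text{ is Hurwitz}\iff p_1>0,\quad p_3>0,\quad p_1p_2>p_3.
\end{equation}
The Hurwitz matrices form an open set, so a compact family of them stays Hurwitz under small perturbations.

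The monotonicity condition $J+J^\top\succ0$ implies that $J$ is Hurwitz. If it holds everywhere, the distance to a zero of $F$ strictly decreases along nonconstant trajectories. A Hurwitz field without curl has a symmetric Jacobian and satisfies this condition. Any counterexample must therefore rely on rotation.

\subsection{Return Maps}
Let $\Sigma$ be a surface transverse to $F$. A \emph{return map} sends $x\in\Sigma$ to the point of $\Sigma$ reached after a time $T(x)>0$, with $T$ smooth. Periodic points of the map give periodic orbits of the flow. A Hurwitz field has $\dv F=\tr J>0$, so its flow shrinks volume. This has a classical consequence.

\begin{proposition}\label{prop:necessary}
Every return map $P$ of a smooth Hurwitz field on $\R^3$ contracts an area form: there is an area form $\varpi$ on $\Sigma$ with $P^*\varpi=\rho\,\varpi$ and $0<\rho<1$ pointwise. See Appendix~\ref{app:cor}.
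\end{proposition}

We will show that, on a disc, this is the only restriction.

\section{Fields with an Axis of Rotation}
Write $x=(r\cos\theta,r\sin\theta,z)$, and let $(e_r,e_\theta,e_z)$ be the cylindrical frame. Off the $z$-axis, any field splits into two orthogonal parts:
\begin{equation}\label{eq:split}
F=\underbrace{a\,e_r+b\,e_z}_{G}-v\,e_\theta=G+\omega\;x\times e_z,\qquad \omega=v/r.
\end{equation}
We call the second part the \emph{swirl}. The dynamics are $\dot r=-a$, $\dot z=-b$ and $\dot\theta=\omega$. The columns of the Jacobian in this frame are $\partial_rF$, $r^{-1}\partial_\theta F$ and $\partial_zF$. Since $\partial_\theta e_r=e_\theta$ and $\partial_\theta e_\theta=-e_r$,
\begin{equation}\label{eq:J}
J=\begin{bmatrix}
a_r & (a_\theta+v)/r & a_z\\
-v_r & (a-v_\theta)/r & -v_z\\
b_r & b_\theta/r & b_z
\end{bmatrix}.
\end{equation}

A field is \emph{axisymmetric} if $a$, $b$ and $v$ do not depend on $\theta$. In that case the $(r,z)$-subsystem is autonomous and does not involve the swirl. Each zero of $(a,b)$ with $r>0$ and $v\ne0$ gives a periodic orbit. The stability of that orbit is governed by $M=\partial(a,b)/\partial(r,z)$, whereas the Hurwitz test is applied to the full matrix~\eqref{eq:J}.

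\section{Tilting-the-Axis}
We now compute the effect of the swirl on the eigenvalues. For an axisymmetric field, the Jacobian has the following form with $A=a/r$.

\begin{lemma}\label{lem:swirl}
Let $M$ be a real $2\times2$ matrix, let $A,\omega,v_r,v_z$ be real numbers with $v_r\neq0$, and set
\begin{equation}\label{eq:form}
J=\begin{bmatrix}M_{11}&\omega&M_{12}\\-v_r&A&-v_z\\M_{21}&0&M_{22}\end{bmatrix},
\qquad K=\omega v_r,\qquad \ell=M_{22}-M_{21}\frac{v_z}{v_r}.
\end{equation}
Then
\begin{equation}\label{eq:char}
\det(\lambda I+J)=(\lambda+A)\det(\lambda I+M)+K(\lambda+\ell).
\end{equation}
If $(A,M,\ell)$ ranges over a compact set on which
\begin{equation}\label{eq:window}
0<\ell<A+\tr M,
\end{equation}
then there is a $K_0$ such that $J$ is Hurwitz whenever $K\ge K_0$. See Appendix~\ref{app:swirl}.
\end{lemma}

Here $A+\tr M=\dv G$. The number $\ell$ is the derivative of $b$ along $e_z-(v_z/v_r)e_r$. This vector spans the kernel of the swirl's Jacobian, so it serves as a local axis of rotation. Under fast rotation, the eigenvalue test sees only the divergence and one derivative along that axis.

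A rigid rotation does not help. If $v_z=0$, then $\ell=b_z$, and~\eqref{eq:window} forces $(ra)_r>0$. Hence $a>0$, and every trajectory moves toward the $z$-axis. We therefore let the rate of rotation depend on height, which tilts the local axis. We choose the tilt by the following rule, where $\mu$ is a constant:
\begin{equation}\label{eq:rule}
\text{make $v$ a function of $b-\mu z$.}
\end{equation}
Then $v_z/v_r=(b_z-\mu)/b_r$, so $\ell=\mu$ wherever $v_r\ne0$. Condition~\eqref{eq:window} reduces to $\dv G>\mu>0$, which leaves room for $(a,b)$ to vanish off the axis. The next example has $\mu=1$ and $\dv G=3$.

\begin{theorem}\label{thm:example}
Fix $\Omega\ge1$. For $x=(x_1,x_2,z)$ put
\[
w=1+z^2,\qquad t=(x_1^2+x_2^2)\,wz,\qquad u=(x_1^2+x_2^2)\,w^2,\qquad \omega=\Omega\,w(1+u)^2,
\]
and define the polynomial field
\begin{equation}\label{eq:example}
F(x)=\big[\,(1-t)x_1+\omega x_2,\ \ (1-t)x_2-\omega x_1,\ \ z-3+u\,\big]^\top.
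\end{equation}
At every point of $\R^3$, each eigenvalue of $J$ has real part in $(1-\Omega^{-2},1+\Omega^{-2})$, so $F$ is Hurwitz. Its only zero is $(0,0,3)$. The circle $\{r^2=8/5,\ z=1/2\}$ is a hyperbolic attracting periodic orbit, and the circle $\{r^2=1/2,\ z=1\}$ is a periodic orbit of saddle type. See Appendix~\ref{app:example}.
\end{theorem}

\subsection{Discussion \& Relation to Other Constructions}
The swirl $x\times e_z=(x_2,-x_1,0)$ is the rotating field from which Gemp and Mahadevan derive \emph{Crossing-the-Curl}. They view their method, which was found independently in~\cite{balduzzi}, as preconditioning by a skew-symmetric matrix, and they note that it can make an unstable point stable. In~\eqref{eq:split}, a skew-symmetric matrix that varies from point to point is applied to the radial field $x$. This geometry resembles that of~\cite{gm}, but does not involve the update rule $(J^\top-J)F$.

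Crauel, Damm and Ilchmann~\cite{cdi} showed that a linear system whose trace has the stable sign can be stabilized by adding a large skew-symmetric matrix. Identity~\eqref{eq:char} has the familiar form of a root locus with gain $K$. In those settings, moving the eigenvalues stabilizes the motion. In ours, the $(r,z)$ motion is the same for every gain.

\section{Analysis of General Return Maps}
Axisymmetric fields reduce to planar ones, so richer dynamics require dependence on $\theta$. Let $\D$ be the closed unit disc. By a \emph{disc} we mean the image of $\D$ under a smooth embedding.

\begin{theorem}\label{thm:main}
Let $U\subset\R^2$ be a disc, and let $P:U\to\R^2$ be a smooth embedding with $0<\det DP<1$. There are $\mu,\delta>0$ and a smooth Hurwitz field $F$ on $\R^3$ such that:
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item the origin is the only zero of $F$, and $F(x)=\mu x+2\,x\times e_z$ outside a ball;
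\item in the coordinates $(r,z)=(1,0)+\delta\xi$ on the half-plane $\{\theta=0,\ r>0\}$, the first return map equals $P$ on $U$.
\end{enumerate}
See Appendix~\ref{app:main}.
\end{theorem}

By (i), $F$ is globally Lipschitz, the real parts of its eigenvalues have a positive lower bound, and every trajectory eventually stays in a fixed ball. Adding these hypotheses therefore does not rescue the conjecture. Combined with Proposition~\ref{prop:necessary}, the theorem gives a classification.

\begin{corollary}\label{cor:iff}
A smooth embedding $P:\D\to\D$ is smoothly conjugate to a return map of a smooth Hurwitz field on $\R^3$, on a transverse disc, if and only if it contracts some area form. See Appendix~\ref{app:cor}.
\end{corollary}

The construction has two stages.

\subsection{Building a Carrier: The $(r,z)$-Subsystem}
We first need one periodic orbit in a Hurwitz field that is linear near infinity. Define
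\[
M_0=\mu\begin{bmatrix}0&0\\4&3\end{bmatrix}.
\]

\begin{proposition}\label{prop:carrier}
For every sufficiently small $\mu>0$, there is a smooth axisymmetric Hurwitz field $F^0$ such that:
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item $F^0=\mu x+2\,x\times e_z$ outside a ball, $F^0=\mu x$ on the $z$-axis, and $v>0$ off that axis;
\item at $(r,z)=(1,0)$ we have $a=b=0$, $M=M_0$, $v=1$ and $(v_r,v_z)=(1,\tfrac12)$.
\end{enumerate}
See Appendix~\ref{app:carrier}.
\end{proposition}

\subsection{Inserting the Map: The $(\theta,\xi)$-Subsystem}
Next we replace the motion in a thin tube around this orbit by a planar equation in which $\theta$ plays the role of time. Rule~\eqref{eq:rule} needs two properties of the planar field. Its divergence must exceed $\mu$. Its vertical component must also increase with the radius, so that $K$ can be made large and positive. The second property can be arranged by adding full turns, which do not affect the return map.

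\begin{proposition}\label{prop:planar}
Let $P$ be as in Theorem~\ref{thm:main}. For every sufficiently small $\mu>0$, there is a smooth planar field $g(\theta,\xi)$, $2\pi$-periodic in $\theta$, such that:
\begin{enumerate}[leftmargin=*,label=(\Alph*)]
\item $g=M_0\xi$ for all $\xi$ outside a compact set;
\item $\dv_\xi g\ge2\mu$ and $\partial g_2/\partial\xi_1>0$ everywhere;
\item the map $\xi(0)\mapsto\xi(2\pi)$ of the equation $d\xi/d\theta=-g(\theta,\xi)$ equals $P$ on $U$.
\end{enumerate}
See Appendix~\ref{app:planar}.
\end{proposition}

The field $g$ may have very large derivatives, so it needs a very large gain $K=\omega v_r$. Raising $\omega$ would change the return map. Instead we raise $v_r$, which can be as large as we like across a thin tube while $\omega$ stays close to $1$.

\subsection{Passing to Polynomials}
Polynomial approximation on a ball gives no control near infinity, and a sum of Hurwitz matrices need not be Hurwitz. However, our field is monotone outside a ball, and monotonicity is preserved by addition.

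\begin{theorem}\label{thm:poly}
Let $P$ be as in Theorem~\ref{thm:main}, and let $k\ge1$ and $\epsilon>0$. There is a polynomial Hurwitz field on $\R^3$ whose only zero is the origin, whose forward trajectories are all bounded, and which has a return map that, in affine coordinates, is within $\epsilon$ of $P$ in $C^k(U)$. See Appendix~\ref{app:poly}.
\end{theorem}

\section{Examples}
We begin with a check that can be done by hand. Take $\Omega=1$ in~\eqref{eq:example}. The curve $x(\tau)=(\cos(18\tau)/\sqrt2,\ \sin(18\tau)/\sqrt2,\ 1)$ solves $\dot x=-F(x)$, and
\[
J(x(0))=\begin{bmatrix}-2&18&-\sqrt2\\-66&0&-33\sqrt2\\4\sqrt2&0&5\end{bmatrix},\qquad
\det(\lambda I+J)=\lambda^3+3\lambda^2+1186\lambda+1188.
\]
This satisfies~\eqref{eq:rh}. Without the swirl, the eigenvalues would be $0$ and $(3\pm\sqrt{17})/2$, which reveal the saddle.

Choosing $P$ from among well-studied planar maps gives more complicated behavior.

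\begin{corollary}\label{cor:examples}
Hurwitz fields on $\R^3$ with a unique zero and bounded forward trajectories include:
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item a smooth field with infinitely many attracting periodic orbits, and polynomial fields with arbitrarily many;
\item a polynomial field with a horseshoe, and hence with infinitely many periodic orbits and positive topological entropy.
\end{enumerate}
See Appendix~\ref{app:cor}.
\end{corollary}

The same behavior occurs in the minimax setting of~\cite{nk,gm}.

\begin{corollary}\label{cor:game}
There is a polynomial zero-sum game on $\R^3\times\R^3$ whose simultaneous gradient field is Hurwitz, has a unique zero, and has a compact invariant set of positive topological entropy. See Appendix~\ref{app:cor}.
\end{corollary}

\section{Conclusion}
Stable eigenvalues at every point do not prevent periodic orbits in $\R^3$. For return maps on a disc, they impose nothing beyond the area contraction that already follows from the trace. The cause is a motion orthogonal to the field, which the eigenvalues register and the reduced dynamics ignore.

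Some questions remain. Our explicit field has degree $15$, and we do not know the smallest degree that allows a periodic orbit. Theorem~\ref{thm:poly} gives no bound on the degree. We also do not classify invariant sets that have no disc as a cross-section.

\section{Acknowledgments}
The idea of changing stability through a cross product with the axis of rotation also appears in~\cite{gm}. Stabilization by fast rotation in the linear case is studied in~\cite{cdi}. In Appendix~\ref{app:planar}, the correction of Jacobian determinants along an isotopy is in the spirit of Moser~\cite{moser} and uses a triangular map of Knothe type~\cite{knothe}. Adding full turns to obtain a twist condition is a standard device in the study of disc maps.

\appendix
\section{Appendix}
Throughout, $\chi:\R\to[0,1]$ is a fixed smooth even function that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$.

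\subsection{The Effect of the Swirl on the Spectrum}\label{app:swirl}
\begin{proof}[Proof of Lemma~\ref{lem:swirl}]
Expanding along the second column gives
\[
\det(\lambda I+J)=(\lambda+A)\det(\lambda I+M)+\omega\big[v_r(\lambda+M_{22})-v_zM_{21}\big],
\]
which is~\eqref{eq:char}. Write the first product as $\lambda^3+c_1\lambda^2+c_2\lambda+c_3$, so that $c_1=A+\tr M$. By~\eqref{eq:rh}, $J$ is Hurwitz exactly when
\begin{equation}\label{eq:exact}
c_1>0,\qquad c_3+K\ell>0,\qquad c_1c_2-c_3+K(c_1-\ell)>0.
\end{equation}
On the given compact set, the $c_i$ are bounded, and $\ell$ and $c_1-\ell$ have positive lower bounds. Hence~\eqref{eq:exact} holds for all large $K$.
\end{proof}

\subsection{The Explicit Field is Hurwitz and Has Periodic Orbits}\label{app:example}
\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $s=r^2w$, so $t=sz$ and $u=sw$. Since $w\ge1$ and $w\ge2|z|$,
\begin{equation}\label{eq:su}
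0\le s\le u,\qquad |t|\le u/2.
\end{equation}
In the notation of~\eqref{eq:split}, $a=r(1-t)$, $b=z-3+u$ and $v=\Omega\sqrt u\,(1+u)^2$. For $r>0$,
\[
A=1-t,\qquad a_r=1-3t,\qquad b_z=1+4t,\qquad -a_zb_r=r^3(1+3z^2)\cdot2rw^2=2s^2+6t^2.
\]
Both $v$ and $b-z$ are functions of $u$, so $\ell=1$. Also,
\[
K=\frac{vv_r}{r}=\frac{\partial(v^2)}{\partial(r^2)}=\Omega^2w^2(1+u)^3(1+5u)\ge\Omega^2(1+u)^3.
\]
With $\nu=\lambda+1$, identity~\eqref{eq:char} becomes
\begin{align*}
\det(\lambda I+J)&=(\nu-t)\big[(\nu-3t)(\nu+4t)+2s^2+6t^2\big]+K\nu=\nu^3+\alpha\nu+\beta,\\
\alpha&=K+2s^2-7t^2,\qquad \beta=t(6t^2-2s^2).
\end{align*}
Both sides are polynomials in $x$, so this also holds on the axis. By~\eqref{eq:su},
\[
\alpha\ge\Omega^2(1+u)^3-2u^2\ge\Omega^2(1+u^3),\qquad |\beta|\le\tfrac u2\cdot2u^2=u^3.
\]
Since $\alpha>0$, the cubic has exactly one real root $\nu_0$, and $|\nu_0|=|\beta|/(\nu_0^2+\alpha)<\Omega^{-2}$. The roots sum to zero, so the other two have real part $-\nu_0/2$. The eigenvalues of $J$ are the numbers $-\lambda=1-\nu$, which proves the spectral claim.

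Off the axis $v>0$, and on the axis $F=(0,0,z-3)$. Hence the zero is unique.

For $r>0$, we have $a=b=0$ exactly when $t=1$ and $u=3-z$. Since $t=uz/w$, this gives $(3-z)z=1+z^2$, so $z=1$ or $z=1/2$. The corresponding values of $r^2=u/w^2$ are $1/2$ and $8/5$. At these points $s=1/z$, so
\[
\tr M=3,\qquad \det M=-10+2s^2+6=2/z^2-4.
\]
The determinant is $4$ at $z=1/2$ and $-2$ at $z=1$. The $(r,z)$-subsystem has linearization $-M$, so these points are a hyperbolic sink and a saddle, respectively. On each circle, $\dot\theta=\omega$ is a positive constant.
\end{proof}

\subsection{Construction of the Carrier}\label{app:carrier}
\begin{proof}[Proof of Proposition~\ref{prop:carrier}]
Choose a smooth $w:\R\to[\frac12,2]$ with $w(z)=e^{z/2}$ near $0$ and $w(z)=2$ for large $|z|$. Choose a smooth $B$ with compact support in $(0,\infty)$ and $B(u)=-1+\frac12(u-1)^2$ near $u=1$. Fix $L\ge4\max|\chi'|\max|B'|$. Set $u=r^2w(z)^2$ and
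\[
\psi=\frac{\chi(z/L)B(u)}{w^2},\qquad \bar a=r-\frac{\psi_z}{r},\qquad \bar b=z+\frac{\psi_r}{r}=z+2\chi(z/L)B'(u).
\]
The support of $\psi$ is a compact subset of $\{0<r<r_1\}$ for some $r_1$. The field $G=\bar a\,e_r+\bar b\,e_z$ equals $x$ off this support, so it is smooth on $\R^3$. Its divergence is $(r\bar a)_r/r+\bar b_z=3$. Define
\[
\omega=w+(2-w)\big(1-\chi(r/r_1)\big),\qquad F^0=\mu G+\omega\;x\times e_z.
\]
Then $\omega\ge\frac12$ and $\omega_r\ge0$. Moreover, $\omega=w(z)$ for $r\le r_1$, and $\omega=2$ outside a ball. This gives smoothness and (i).

Apply Lemma~\ref{lem:swirl} to $F^0/\mu$ off the axis. Its gain is $K=\mu^{-2}\omega(\omega+r\omega_r)\ge1/(4\mu^2)$. For $r\le r_1$ we have $r\omega=\sqrt u$, so $u$ is constant along the local axis and
\[
\ell=1+\tfrac2L\chi'(z/L)B'(u)\in[\tfrac12,\tfrac32].
\]
Off the support of $\psi$ we have $(A,M,\ell)=(1,I,1)$. Thus $(A,M,\ell)$ ranges over a compact set, independent of $\mu$, on which $0<\ell<3=A+\tr M$. So the Jacobian is Hurwitz off the axis for all small $\mu$. On the axis, the Jacobian of $F^0$ has eigenvalues $\mu$ and $\mu\pm iw(z)$.

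Near $(r,z)=(1,0)$ we have $u=r^2e^z$ and $\psi_z=r^2(B'-B/u)$. The components of $F^0$ there are
\[
a=-\mu r\,\frac{(u-1)^2}{2u},\qquad b=\mu\big(z+2(u-1)\big),\qquad v=\sqrt u.
\]
At $(1,0)$ we have $u=1$ and $(u_r,u_z)=(2,1)$, which gives (ii).
\end{proof}

\subsection{Construction of the Planar Field}\label{app:planar}
We use the disc theorem~\cite[Chapter 8, Theorem 3.1]{hirsch}. It states that if $f_0,f_1:\D\to\R^2$ are orientation-preserving smooth embeddings, then there is a smooth family of diffeomorphisms $Q_t$ of $\R^2$, $t\in[0,1]$, all equal to the identity outside one compact set, with $Q_0=\mathrm{id}$ and $Q_1\circ f_0=f_1$.

We also use the Piola transform. For an orientation-preserving diffeomorphism $E$ and a field $Z$, define
\begin{equation}\label{eq:piola}
E_\#Z=\Big(\frac{DE\,Z}{\det DE}\Big)\circ E^{-1}.\qquad\text{Then}\qquad(\dv E_\#Z)\circ E=\frac{\dv Z}{\det DE}.
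\end{equation}

\begin{lemma}\label{lem:isotopy}
Let $\tilde P:U\to\R^2$ be a smooth embedding of a disc with $0<\det D\tilde P<1$, and let $\mu>0$. There is a smooth field $\tilde g(\theta,\eta)$ with compact support in $(0,2\pi)\times\R^2$ and $\dv_\eta\tilde g\ge-\mu$, such that the map $\eta(0)\mapsto\eta(2\pi)$ of $d\eta/d\theta=-\tilde g$ equals $\tilde P$ on $U$.
\end{lemma}
\begin{proof}
By the disc theorem, $U=\Phi(\D)$ for a diffeomorphism $\Phi$ of $\R^2$ that is the identity outside a compact set. Applying it again gives a family $Q_t$ with $Q_1=\tilde P$ on $U$. The functions $j_t=\det DQ_t$ lie between two positive constants.

\textbf{Step 1}: We make the area shrink at all times. Define $S_t(\xi)=(\sigma_t(\xi),\xi_2)$ by
\[
\int_0^{\sigma_t(\xi)}j_t(y,\xi_2)\,dy=\int_0^{\xi_1}\big(j_1(y,\xi_2)\big)^t\,dy.
\]
Each side is an increasing diffeomorphism of $\R$ as a function of its upper limit. So $S_t$ is a smooth family of diffeomorphisms, and $S_0=S_1=\mathrm{id}$. Differentiating in $\xi_1$ shows that $P_t=Q_t\circ S_t$ has $\det DP_t=(j_1)^t$. Let $Y_t=-(\partial_tP_t)\circ P_t^{-1}$, so that $P_t$ is the flow of $-Y_t$. Liouville's formula gives
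\[
(\dv Y_t)\circ P_t=-\log j_1,
\]
which is positive on a neighborhood of $U$ that does not depend on $t$.

\textbf{Step 2}: We cut off $Y_t$. Put $E_t=P_t\circ\Phi$ and $d=\inf_{t,y}\det DE_t(y)>0$. Define $Z_t$ by $(E_t)_\#Z_t=Y_t$. By~\eqref{eq:piola}, there is a $\rho_0\in(1,2)$ with $\dv Z_t(y)>0$ for $|y|\le\rho_0$ and all $t$. The divergence of $\chi(|y|/2)Z_t$ is therefore nonnegative except possibly on the annulus $\rho_0\le|y|\le4$. There it is at least $-C$, for some $C>0$ independent of $t$.

Choose a smooth $f$ with compact support in $(1,\infty)$ such that
\[
f'\ge0\text{ on }[1,4],\qquad f'\ge4C\text{ on }[\rho_0,4],\qquad f'\ge-\mu d\text{ everywhere}.
\]
Such a function rises steeply and then returns slowly to zero. The field $f(|y|)\,y/|y|^2$ has divergence $f'(|y|)/|y|$. Hence
\[
\tilde Z_t=\chi(|y|/2)Z_t+f(|y|)\,y/|y|^2
\]
has compact support, equals $Z_t$ on $\D$, and has divergence at least $-\mu d$. So $\tilde Y_t=(E_t)_\#\tilde Z_t$ equals $Y_t$ on $P_t(U)$ and has divergence at least $-\mu$. Its supports lie in one compact set.

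\textbf{Step 3}: Choose a smooth $\tau:[0,2\pi]\to[0,1]$ that equals $0$ near $0$, equals $1$ near $2\pi$, and has $0\le\tau'\le1$. Set $\tilde g(\theta,\cdot)=\tau'(\theta)\tilde Y_{\tau(\theta)}$. The solution starting at $\eta\in U$ is $P_{\tau(\theta)}(\eta)$, which ends at $\tilde P(\eta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:planar}]
Take $\mu$ so small that $e^{6\pi\mu}\det DP<1$ on $U$. Let $\tilde g$ be given by Lemma~\ref{lem:isotopy} for $\tilde P=e^{3\pi\mu}P$.

\textbf{Step 1}: We add full turns. Fix an integer $N>\max\{4\mu,\ \sup\|D_\eta\tilde g\|\}$, and put
\[
M_1=\begin{bmatrix}3\mu/2&-N\\N&3\mu/2\end{bmatrix},\qquad
\hat g(\theta,\xi)=e^{-\theta M_1}\,\tilde g\big(\theta,e^{\theta M_1}\xi\big),\qquad 0\le\theta\le2\pi.
\]
The field $\hat g$ vanishes near $\theta=0$ and $\theta=2\pi$, so its periodic extension is smooth. The substitution $\xi=e^{-\theta M_1}\eta$ turns $d\eta/d\theta=-\tilde g$ into $d\xi/d\theta=-(M_1\xi+\hat g)$. On $U$, the period map of this equation is $e^{-2\pi M_1}\tilde P=e^{-3\pi\mu}\tilde P=P$.

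Since $e^{\theta M_1}$ is a scalar times a rotation, $D_\xi\hat g$ is orthogonally conjugate to a value of $D_\eta\tilde g$. Thus $M_1\xi+\hat g$ has divergence at least $3\mu-\mu$, and the $(2,1)$ entry of its Jacobian is at least $N-\sup\|D_\eta\tilde g\|>0$. So this field satisfies (B) and (C). Choose $R_1$ so that $\{|\xi|<R_1\}$ contains the support of $\hat g$ and the trajectories from $U$ for $0\le\theta\le2\pi$.

\textbf{Step 2}: We pass from $M_1$ to $M_0$. Let $e(\xi_1)$ be a smooth convex function with bounded derivative that equals $\xi_1^2/2$ on $[-R_1,R_1]$. For $L\ge R_1$ define
\begin{gather*}
q=(N-4\mu)\,e(\xi_1)-\tfrac32\mu\,\xi_1\xi_2+\tfrac N2\xi_2^2,\qquad H=\chi(\xi_1/L)\,\chi(\xi_2/R_1)\,q,\\
g=M_0\xi+(-\partial_2H,\ \partial_1H)+\hat g.
\end{gather*}
Property (A) holds because $H$ and $\hat g$ have compact support. For $|\xi|\le R_1$ we have $(-\partial_2H,\partial_1H)=(M_1-M_0)\xi$, so $g$ agrees there with the field of Step 1. This gives (C), and it gives (B) in that region.

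For $|\xi|\ge R_1$ we have $\dv g=3\mu$ and $\partial_1g_2=4\mu+\partial_1^2H$. On the support of $H$, $q=\mathcal O(L)$ and $\partial_1q=\mathcal O(1)$ as $L\to\infty$, while $\partial_1^2q\ge0$. The product rule gives $\partial_1^2H\ge-C'/L$ with $C'$ independent of $L$. Taking $L>C'/(4\mu)$ completes (B).
\end{proof}

\subsection{Every Area-Contracting Disc Map is a Return Map}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\mu$ small enough for Propositions~\ref{prop:carrier} and~\ref{prop:planar}, and let $F^0$ and $g$ be the resulting fields. Choose $R$ so that $g=M_0\xi$ for $|\xi|\ge R$ and the trajectories from $U$ stay in $\{|\xi|<R\}$ for $0\le\theta\le2\pi$. We will choose a function $\Psi$, then a radius $L$, then the thickness $\delta$.

\textbf{Step 1}: We choose the swirl. Following~\eqref{eq:rule}, let $h=g_2-\mu\xi_2$. For a vector $m\in\R^2$, write
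\[
\mathcal J(\theta,\xi;m)=\begin{bmatrix}\partial_1g_1&1&\partial_2g_1\\-m_1&0&-m_2\\\partial_1g_2&0&\partial_2g_2\end{bmatrix}.
\]
If $m=\kappa\nabla_\xi h$ with $\kappa>0$, this matrix has the form~\eqref{eq:form} with
\[
A=0,\qquad M=D_\xi g,\qquad K=\kappa\,\partial_1g_2,\qquad \ell=\mu.
\]
By (A) and periodicity, $D_\xi g$ takes values in a compact set. By (B) and Lemma~\ref{lem:swirl}, there is a $\kappa_1>0$ such that the matrix is Hurwitz for all $(\theta,\xi)$ whenever $\kappa\ge\kappa_1$. For $|\xi|\ge R$ we have $M=M_0$, so $(c_1,c_2,c_3)=(3\mu,0,0)$ in~\eqref{eq:exact}. There the matrix is Hurwitz for every $\kappa>0$.

Let $\Psi:\R\to\R$ be smooth, bounded and nondecreasing, with bounded derivative, and with $\Psi'\ge\kappa_1$ on $\{h(\theta,\xi):|\xi|\le R\}$. For $L\ge R$ put
\[
\phi=\frac{h}{4\mu}+\chi(|\xi|/L)\,\Psi(h).
\]
Since $\Psi$ is bounded, we have, uniformly in $(\theta,\xi)$,
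\[
\nabla_\xi\phi=\kappa\nabla_\xi h+\mathcal O(1/L),\qquad\kappa=\frac1{4\mu}+\chi(|\xi|/L)\Psi'(h).
\]
Here $\frac1{4\mu}\le\kappa\le\frac1{4\mu}+\sup\Psi'$, and $\kappa\ge\kappa_1$ for $|\xi|\le R$. The matrices $\mathcal J(\theta,\xi;\kappa\nabla_\xi h)$ therefore lie in a compact set of Hurwitz matrices that does not depend on $L$. Fix $L$ so large that
\[
J_*(\theta,\xi)=\mathcal J(\theta,\xi;\nabla_\xi\phi)
\]
is Hurwitz for all $(\theta,\xi)$. For $|\xi|\ge2L$, note that $\phi=h/(4\mu)=\xi_1+\xi_2/2$.

\textbf{Step 2}: We insert the tube. Let $\zeta=(r-1,z)$. Where $r>0$ and $v>0$, a field is determined by $v$ and $\gamma=(r/v)(a,b)$, and its trajectories satisfy $d\zeta/d\theta=-\gamma$. Let $v^0$ and $\gamma^0$ describe $F^0$. These are smooth near $\zeta=0$, and Proposition~\ref{prop:carrier} gives
\[
v^0=1+\zeta_1+\zeta_2/2+\mathcal O(|\zeta|^2),\qquad\gamma^0=M_0\zeta+\mathcal O(|\zeta|^2).
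\]
For small $\delta>0$, set $\xi=\zeta/\delta$ and
\begin{align*}
v&=v^0(\zeta)+\delta\big(\phi(\theta,\xi)-\xi_1-\xi_2/2\big),\\
\gamma&=\delta\,g(\theta,\xi)+\big(1-\chi(|\xi|/L)\big)\big(\gamma^0(\zeta)-M_0\zeta\big).
\end{align*}
These agree with $v^0$ and $\gamma^0$ for $|\zeta|\ge2L\delta$. They therefore define a smooth field $F$ on $\R^3$ that equals $F^0$ outside the tube $|\zeta|\le2L\delta$.

\textbf{Step 3}: We check the Jacobian in the tube. With $L$ fixed and $\delta\to0$, the following hold uniformly there:
\begin{gather*}
r=1+\mathcal O(\delta),\qquad v=1+\mathcal O(\delta),\qquad \gamma,\ \gamma_\theta,\ v_\theta=\mathcal O(\delta),\\
\nabla_\zeta v=\nabla_\xi\phi+\mathcal O(\delta),\qquad D_\zeta\gamma=D_\xi g+\mathcal O(\delta).
\end{gather*}
For the last estimate, $\gamma^0-M_0\zeta$ is $\mathcal O(\delta^2)$ with derivative $\mathcal O(\delta)$, and the cutoff has derivative $\mathcal O(1/\delta)$. Since $(a,b)=(v/r)\gamma$, it follows that
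\[
a,\ a_\theta,\ b_\theta=\mathcal O(\delta),\qquad D_\zeta(a,b)=D_\xi g+\mathcal O(\delta).
\]
Substituting into~\eqref{eq:J} gives $J=J_*(\theta,\xi)+\mathcal O(\delta)$. The matrices $J_*(\theta,\xi)$ with $|\xi|\le2L$ form a compact set of Hurwitz matrices. Hence $F$ is Hurwitz in the tube for small $\delta$. It is Hurwitz elsewhere because it equals $F^0$.

For small $\delta$ we also have $v>0$ off the axis, so (i) follows from Proposition~\ref{prop:carrier}. Off the axis $\theta$ strictly increases, so the first return to the half-plane occurs when $\theta$ has advanced by $2\pi$. For $|\xi|\le L$, the trajectories satisfy $d\xi/d\theta=-g(\theta,\xi)$ exactly. Property (C) now gives (ii).
\end{proof}

\subsection{Polynomial Approximation Preserving the Hurwitz Property}\label{app:poly}
\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $F$ be given by Theorem~\ref{thm:main}. Choose $R$ so that $\{|x|<R\}$ contains the tube and $J+J^\top=2\mu I$ for $|x|\ge R$. By the Weierstrass theorem for $C^k$ functions, there are polynomial fields $Q$ with $Q(0)=0$ that are arbitrarily $C^k$-close to $F$ on $\{|x|\le3R\}$. Take $Q$ close enough that $DQ$ is Hurwitz for $|x|\le R$ and $DQ+DQ^\top\succ0$ for $R\le|x|\le3R$. For a positive integer $m$, define
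\[
T_m(x)=\Big(\frac{|x|}{2R}\Big)^{2m}x,\qquad
DT_m=\Big(\frac{|x|}{2R}\Big)^{2m}\Big(I+2m\frac{xx^\top}{|x|^2}\Big)\succeq\Big(\frac{|x|}{2R}\Big)^{2m}I.
\]
We claim that the polynomial field $\tilde F=Q+T_m$ is Hurwitz for all large $m$.

\textbf{Case 1}: $|x|\le R$. Here $T_m\to0$ in $C^k$ as $m\to\infty$, and the claim follows by compactness.

\textbf{Case 2}: $R\le|x|\le3R$. The symmetric part of $DQ$ is positive definite, and $DT_m\succeq0$.

\textbf{Case 3}: $|x|\ge3R$. Here $\|DQ\|\le C(|x|/2R)^{d}$ for some constant $C$, where $d=\deg Q$. Once $2m>d$ and $(3/2)^{2m-d}>C$, the symmetric part of $D\tilde F$ is positive definite.

Since $T_m$ has higher degree than $Q$, we have $\langle\tilde F(x),x\rangle\ge|x|^2$ for large $|x|$. So forward trajectories are bounded and $\tilde F$ is proper. A proper local diffeomorphism of $\R^3$ is a covering map and hence is injective. The origin is therefore the only zero.

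Finally, the trajectory segments that define $P$ fill a compact subset of $\{|x|<R\}$ on which $\dot\theta>0$. On that ball, $\tilde F$ is as $C^k$-close to $F$ as we wish. By smooth dependence of solutions on the field, its return map is as close to $P$ in $C^k(U)$ as we wish.
\end{proof}

\subsection{Necessity and Consequences}\label{app:cor}
\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Let $\varpi=\iota_F(dx_1\wedge dx_2\wedge dz)$ be the flux form of $F$. By transversality, it restricts to an area form on $\Sigma$. The time-$T$ flow of $-F$ preserves $F$ and multiplies volume by $\rho=\exp(-\int_0^T\dv F\,d\tau)$, where the integral is along the trajectory. It therefore multiplies $\varpi$ by $\rho$. Letting $T$ depend on the point only adds multiples of $F$ to the image tangent vectors, and $\iota_F\varpi=0$. Thus $P^*\varpi=\rho\,\varpi$, and $0<\rho<1$ because $\dv F>0$.
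\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Necessity is Proposition~\ref{prop:necessary}. Conversely, suppose $P^*\varpi=\rho\,\varpi$ with $0<\rho<1$. Write $\varpi=f\,d\xi_1\wedge d\xi_2$, where we may assume $f>0$. The map $\Phi(\xi)=\big(\int_0^{\xi_1}f(y,\xi_2)\,dy,\ \xi_2\big)$ embeds $\D$ in $\R^2$ and has $\det D\Phi=f$. So $\Phi\circ P\circ\Phi^{-1}$ maps the disc $\Phi(\D)$ into itself with determinant $\rho\circ\Phi^{-1}\in(0,1)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
For (i), let $f(y)=y+c\,e^{-1/y^2}\sin(1/y)$ with $f(0)=0$, where $c>0$ is small enough that $0<f'<2$ on $[-1,1]$. The map $P(\xi)=(f(\xi_1),\xi_2/4)$ satisfies the hypotheses of Theorem~\ref{thm:main} on $\D$. It has a hyperbolic sink at $(1/(2\pi j),0)$ for each $j\ge1$. Any finite number of these sinks survives a sufficiently $C^1$-small perturbation, so Theorem~\ref{thm:poly} gives the polynomial statement.

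For (ii), Devaney and Nitecki~\cite{dn} proved that the map $(y_1,y_2)\mapsto(\alpha+\beta y_2-y_1^2,\ y_1)$ has a compact hyperbolic invariant set conjugate to the full two-shift whenever $\beta\ne0$ and $\alpha>(5+2\sqrt5)(1+|\beta|)^2/4$. Take $\alpha=6$ and $\beta=-1/2$, so the Jacobian determinant is $1/2$. Let $U$ be a disc containing this set in its interior. Hyperbolic sets persist, up to conjugacy, under $C^1$-small perturbations, so Theorem~\ref{thm:poly} applies. Return times are bounded on the resulting horseshoe, so the flow on its suspension has positive entropy.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:game}]
Let $F$ be the field of Corollary~\ref{cor:examples}(ii). For $x,y\in\R^3$, put $q=(x+y)/\sqrt2$, $p=(x-y)/\sqrt2$ and $V(x,y)=\langle p,F(q)\rangle$. In the orthogonal coordinates $(q,p)$, the field $[\nabla_xV;-\nabla_yV]$ becomes $[F(q);J(q)^\top p]$. Its Jacobian is block triangular with diagonal blocks $J(q)$ and $J(q)^\top$, so it is Hurwitz. Since $J(q)$ is invertible, the field vanishes only at $q=p=0$. The subspace $\{p=0\}$ is invariant and carries the dynamics $\dot q=-F(q)$.
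\end{proof}

\end{document}
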